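# On the Noise Exponent of Polynomial-Time Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aslam and Decatur proved that PAC learning with classification noise of rate $\eta$ needs a sample that grows as $(1-2\eta)^{-2}$. This rate is attained by every finite class when time is unlimited, and in polynomial time by every class that is efficiently learnable from statistical queries. We show that it does not govern polynomial-time learning in general. Assume subexponentially secure indistinguishability obfuscation and one-way functions, and the hardness of composite residuosity. For every rational $a>2$ we construct a class that is learnable in polynomial time, under every distribution and at every noise rate, from $\frac{n\log(2/\delta)}{\varepsilon(1-2\eta)^a}$ examples. For no $b<a$ can it be learned in polynomial time from $\mathrm{poly}(n,1/\varepsilon,1/\delta)\cdot(1-2\eta)^{-b}$ examples. The same exponents occur for learning under the uniform distribution.

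**Keywords**

Computational Learning Theory, Classification Noise, Sample Complexity, Statistical Queries, Obfuscation

## 1 Introduction

This paper concerns the number of noisy examples that an efficient learner needs. We work in Valiant's PAC model [27], with the classification noise of Angluin and Laird [1]: each label is flipped independently with probability $\eta<1/2$. Write $\beta=1-2\eta$.

Aslam and Decatur [2], together with Simon [26], proved that learning a class $\mathcal F$ takes $\Omega\big(\frac{\mathrm{VC}(\mathcal F)+\log(1/\delta)}{\varepsilon\beta^2}\big)$ examples. The general upper bounds with which they compare this result differ in several respects, but all are quadratic in $1/\beta$. Laird [19] obtains $O\big(\frac{\log(|\mathcal F|/\delta)}{\varepsilon\beta^2}\big)$ by minimizing disagreements, which may be intractable. Simulating a statistical query algorithm [17, 3] takes polynomial time and $\tilde O\big(\frac{\mathrm{poly}(n)+\log(1/\delta)}{\varepsilon^2\beta^2}\big)$ examples.

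Aslam and Decatur also consider whether polynomial time forces a larger sample. They show that for symmetric functions it does not. This leaves a question about all the other classes. If a class can be learned efficiently at every noise rate, can it always be learned efficiently with a sample quadratic in $1/\beta$?

Define the *noise exponent* of a class as the infimum of those $b$ for which some polynomial-time learner uses $\mathrm{poly}(n,1/\varepsilon,1/\delta)\,\beta^{-b}$ examples. We prove, under cryptographic assumptions, that **every rational $a>2$ is the noise exponent of a class of polynomial-size circuits.** Thus no fixed power of $1/\beta$ suffices for all efficiently learnable classes. The lower bound allows arbitrary efficiently evaluable hypotheses, and it allows the learner to know $\eta$. The classes are built for the purpose. Some assumption is unavoidable, since if $\mathrm P=\mathrm{NP}$ then Laird's method is efficient for circuits.

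Decatur, Goldreich and Ron [8] first separated the sample sizes of efficient and unrestricted learners, with and without noise; see also [25, 5]. Diakonikolas et al. [9] gave evidence of a gap in the dependence on $\varepsilon$ for noisy halfspaces. Gaps that are polynomial in $n$ and $1/\varepsilon$ do not affect the noise exponent, and we know of no earlier class with a finite exponent above 2. Blanc et al. [4] used cryptography to separate two adversarial noise models. Blum, Kalai and Wasserman [6] found a class that tolerates constant noise but has no efficient statistical query algorithm. They left open whether this can happen when the running time must be polynomial in $1/\beta$ (see also [14]). Under our assumptions it can, even for the uniform distribution.

In our construction every instance carries an obfuscated machine. The machine reads $M$ distinct points with guessed labels, and it releases the target if the guesses have correlation roughly $M^{-1/a}$ with the truth. Obfuscated agreement tests come from the wiretap codes of Ishai, Korb, Lou and Sahai [13]. The idea of erasing such a test by list decoding a hidden secret is due to Ishai, Jain, Lou, Sahai and Zhandry [12].

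Their programs are longer than the word they test. Ours has a fixed size, while the sample may have any polynomial size, so the proof can keep only a short summary of what the machine has read. The main new step is to represent label noise as a shift, of size about $\beta$, in a hidden score that depends linearly on data unrelated to the secret. On $M$ points these shifts total about $\beta M$. This is less than the machine's threshold $M^{1-1/a}$ until $M$ is about $\beta^{-a}$.

## 2 Definitions

Labels are $\pm1$. A *$\theta$-copy* of a label $b$ is a random sign with mean $\theta b$. Given a target $f$ and a distribution $D$ on $\{0,1\}^n$, the learner receives independent examples, each an instance $x\sim D$ with a $\beta$-copy of $f(x)$. With probability $1-\delta$ it must output a possibly randomized circuit $h$ with $\Pr[h(x)\ne f(x)]\le\varepsilon$. It is *efficient* if its time is polynomial in $n$, $1/\varepsilon$, $1/\delta$ and $1/\beta$.

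Fix a rational $a>2$. Let $\lambda=\lfloor n^{1/k}\rfloor$, where the constant $k$ is large enough in terms of $a$ and the primitives below. All statements are for sufficiently large $n$. Norms are Euclidean. The symbol $\approx$ denotes indistinguishability by polynomial-size circuits.

### 2.1 The Assumptions

First, we assume subexponentially secure indistinguishability obfuscation for circuits (see [15]) and subexponentially secure one-way functions. For any polynomial $p=p(\lambda)$, these give the following polynomial-time primitives, against which polynomial-size distinguishers have advantage at most $2^{-2p}$ [24].

- An obfuscator $\mathcal O$ that preserves functionality. Obfuscations of equivalent circuits of equal size are indistinguishable.
- A puncturable pseudorandom function $\mathrm{PRF}_K$. A key punctured at $j$ evaluates the function at all other points, and $\mathrm{PRF}_K(j)$ looks uniform given that key.
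- A length-doubling pseudorandom generator $G$ with seeds of at least $2p$ bits.

Second, we assume decisional composite residuosity [23]. Let $Q$ be a product of two random primes of equal length. For uniform $\kappa\in\mathbb Z_Q^*$, the value $\kappa^Q\bmod Q^2$ is indistinguishable from a uniform element of $\mathbb Z_{Q^2}^*$. The map $\kappa\mapsto\kappa^Q$ is injective. Under this assumption Paillier encryption is semantically secure. Multiplying its ciphertexts adds their plaintexts.

Before it is obfuscated, each circuit is padded to the size of the largest circuit that replaces it in Section 3. These sizes are fixed polynomials in $\lambda$, independent of the noise rate.

### 2.2 The Class

Put $\rho=\lambda^{-4}$. Reed–Solomon codes concatenated with Hadamard codes give an efficient map $\mathrm{code}:\{0,1\}^\lambda\to\{\pm1\}^d$ with the following property [11]. The length $d=\mathrm{poly}(\lambda)$ is a power of 4, and a polynomial-size circuit, given any $w\in\{\pm1\}^d$, lists all $\kappa$ with $\langle w,\mathrm{code}(\kappa)\rangle\ge\rho^2d/200$.

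Put $d'=4d^2+3d^4$ and $B=\lambda^5d^2$. For $(s,Y)\in\mathbb R\times\mathbb R^{d'}$ let
$$\Gamma(s,Y)=s-\rho\|Y\|.$$
This function is positively homogeneous and 2-Lipschitz.

**Tables.** A *table* consists of a power of two $N\le2^\lambda$ and a circuit $T$ of a fixed polynomial size, namely that of the circuit $T$ in Section 3. On input $r\in[N]$ it outputs a label $b(r)$ and a vector $F(r)=(F_1(r),F_2(r))$, where $F_j(r)\in\mathbb R\times\mathbb R^{d'}$. We require that $\|F(r)\|\le B$ and that all coordinates lie on the grid $2^{-20\lambda}\mathbb Z$.

The table is *good* if every $S\subseteq[N]$ with $|S|\ge d'B$ satisfies
$$\Gamma\big(\mathbb E_{r\in S}\,b(r)F_1(r)\big)\ge\frac1{2\lambda}\quad\text{or}\quad\Gamma\big(\mathbb E_{r\in S}\,F_2(r)\big)\ge\frac1{2\lambda}.\tag{1}$$

**Machines.** Let $\mathsf{next}$ and $\mathsf{out}$ be circuits on $p$-bit states, and let $v_0$ be an initial state. Choose a fresh key $K$. Define a program $P(v,\sigma,\iota)$ that rejects unless $G(\sigma)=G(\mathrm{PRF}_K(v))$. Otherwise it returns $\mathsf{out}(v)$. If $v'=\mathsf{next}(v,\iota)$ is defined, it also returns $v'$ and $\mathrm{PRF}_K(v')$. Set
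$$\mathrm{Machine}(\mathsf{next},\mathsf{out})=\big(\mathcal O(P),\,v_0,\,\mathrm{PRF}_K(v_0)\big).$$
Anyone holding this triple can run the machine on a stream of inputs $\iota$.

**Tags.** Given a table, choose two Paillier key pairs $(pk,sk)$ and $(pk',sk')$ with moduli of about $\lambda^2$ bits. Grid vectors are encrypted coordinatewise as signed integers. Sums of norm at most $B2^\lambda$ do not wrap around. Let $E$ be an obfuscation of
$$r\mapsto\big(\mathrm{Enc}_{pk}(F(r)),\ \mathrm{Enc}_{pk'}(0)\big),\qquad r\in[N],$$
where the encryption coins are the value at $r$ of a fresh puncturable function. The zero vector has the length of the vector $\zeta$ in Section 3. It is there only for the proof.

A state is a tuple $(t,M,C,C')$, and $p$ is its length in bits. Initially $t=M=0$, and $C,C'$ are trivial encryptions of zero. For $z=\pm1$ and $M\le t<r\le N$, define
$$\mathsf{next}\big((t,M,C,C'),(r,z)\big)=\big(r,\ M+1,\ (C,C')\cdot E(r)^z\big).$$
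The circuit $\mathsf{out}$ decrypts $C$ to obtain $X=(X_1,X_2)$. It returns the circuit $T$ if
$$M\ge1\quad\text{and}\quad\max\{\Gamma(X_1),\Gamma(X_2)\}\ge\lceil M^{1-1/a}\rceil,\tag{2}$$
and $\bot$ otherwise. The *tag* is $\tau=(N,\mathrm{Machine}(\mathsf{next},\mathsf{out}))$.

Feeding the machine a set $S$ in increasing order, with signs $z_r$, produces $M=|S|$ and $X=\sum_{r\in S}z_rF(r)$.

**Targets.** An instance is read as a pair $(\tau',r)$, with any surplus bits ignored. For each good table and each tag $\tau$ that can be generated from it, the class $\mathcal F$ contains the function
$$f(\tau',r)=\begin{cases}b(r)&\text{if }\tau'=\tau\text{ and }r\in[N],\\-1&\text{otherwise.}\end{cases}$$
These functions have polynomial-size circuits. By Laird's bound, $\mathrm{poly}(n)\log(2/\delta)/(\varepsilon\beta^2)$ examples therefore suffice when time is unlimited.

## 3 The Lower Bound

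This section is devoted to the following theorem.

**Theorem 1** *Make the assumptions of Section 2.1. Fix constants $\varepsilon<1/2$, $\delta<1$ and $c\ge1$, and let $1-2\eta=n^{-c}$. Every efficient learner for $\mathcal F$ requires more than $\frac{1}{n(1-2\eta)^a}$ examples.*

**Proof:** Suppose that a learner uses $m\le\beta^{-a}/n$ examples. Let $\nu$ be the power of two in $[2\lambda\beta,4\lambda\beta)$, and let $\theta=\tanh\nu$. Let $N$ be the largest power of two strictly below $(2B\nu)^{-a}$. Then $N$ is polynomial in $\lambda$, of a degree that depends on $c$. Since $\beta\le1/n$, $a>2$ and $k$ is large, we have
$$B\nu\le\lambda^{-2},\qquad m\le N/\lambda,\qquad N\theta^2\ge\lambda.\tag{3}$$

We construct a random table with $N$ entries and show that $\theta$-copies of its labels look uniform even to someone who holds the tag.

*One entry.* Choose a modulus $Q$ of $\lambda-O(1)$ bits, with $Q<2^\lambda$, and a uniform secret $\kappa\in\mathbb Z_Q^*$. Let $e=\mathrm{code}(\kappa)/\sqrt d$ and $\Pi=I-ee^{\mathsf T}$. For a tuple $A$ of tensors over $\mathbb R^d$, let $A[e]$ be the sum of their contractions with $e$ in every slot. Let $\Pi A$ be the result of applying $\Pi$ in every slot.

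Draw a uniform sign $y$ and independent standard Gaussian vectors $g_1,\dots,g_4\in\mathbb R^d$. With $H_i=g_i\otimes g_i-I$, define
$$A_1=(g_1\otimes g_2,\ g_3\otimes g_4),$$
$$A_2=-(H_1,\ H_2,\ H_3,\ H_4,\ H_1\otimes H_2,\ H_3\otimes H_4,\ 2\,g_1\otimes g_2\otimes g_3\otimes g_4).$$
We regard both as vectors in $\mathbb R^{d'}$, padding $A_1$ with zeros. Put $\xi_i=\langle g_i,e\rangle$ and $\ell=\xi_1\xi_2+\xi_3\xi_4$. Direct expansion gives
$$A_1[e]=\ell,\qquad A_2[e]=2-\ell^2.$$

Define the *score* $s=\ell+\nu y$, and set
$$F_1=(s,\ \Pi A_1),\qquad F_2=(2-s^2,\ \Pi A_2).$$
Let $\mu(s)=\tanh(s)/\theta$ for $|s|\le\nu$, and $\mu(s)=\mathrm{sign}(s)$ otherwise. Draw the label $b$ with probability proportional to $(1+b\mu(s))(1+\theta by)$. In particular $b=\mathrm{sign}(s)$ whenever $|s|\ge\nu$.

*Finite precision.* The actual sampler uses polynomially many random bits. Its Gaussian coordinates are multiples of $2^{-4\lambda}$ in $[-\lambda,\lambda]$. They can be coupled to true Gaussians so that, except with probability $2^{-\lambda}$, each is within $2^{-4\lambda}$ of its counterpart. When $|s|<\nu$, the probability of $b$ is computed to within $2^{-\lambda}$.

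The vector $F$ is computed exactly from these numbers, and it lies on the grid. We then add a *dither* to $F$, whose coordinates are independent uniform grid points of $[0,2^{-\lambda})$.

Call
$$\zeta=(A_1,\ A_2,\ yA_1,\ y,\ 1,\ \text{dither})$$
the *shadow* of the entry. It is computed without $\kappa$. Since $2-s^2=A_2[e]-2\nu(yA_1)[e]-\nu^2$, there is a linear map $L_\kappa$, efficiently computable from $\kappa$, for which we always have
$$F=L_\kappa\zeta,\qquad\|F\|,\|\zeta\|\le B,\qquad\big\|F_j-(A_j[e],\Pi A_j)\big\|\le B\nu\quad(j=1,2).\tag{4}$$

*The table.* Entry $r$ uses the random bits $\mathrm{PRF}_K(r)\oplus\pi(r)$, where $\pi$ is a random polynomial of degree less than $d'$ over a binary field of the appropriate size. Let $T$ be an obfuscation of the circuit $r\mapsto(b(r),F(r))$, and let $\tau$ be a tag generated from $T$.

Lemma 1 shows that $y$ behaves as a noisy label, and Lemma 2 shows that the resulting target belongs to $\mathcal F$. Lemmas 3 and 4 prepare for Lemma 5, which erases the table from the tag. The calculation in Lemma 1 is the one behind the Laplace mechanism of differential privacy [10].

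**Lemma 1** *Fix $\kappa$ and sample an entry from uniform bits. Then $(b,F,y)$ is at negligible statistical distance from $(b,F,y')$, where $y'$ is a fresh $\theta$-copy of $b$.*

**Proof:** First take true Gaussians and no dither. A product of two independent standard Gaussians has characteristic function $(1+t^2)^{-1/2}$. Hence $\ell$ has characteristic function $(1+t^2)^{-1}$ and density $\frac12\exp(-|\ell|)$. Given $s$, the odds that $y=1$ are $\exp(|s+\nu|-|s-\nu|)$, so $\mathbb E[y\mid s]=\theta\mu(s)$.

The law of $(s,y)$ is therefore also obtained by drawing $s$, then a sign $b$ with mean $\mu(s)$, and then a $\theta$-copy $y$ of $b$. By Bayes' rule, the law of $b$ given $(s,y)$ in this process is the one we prescribed. So $y$ is a $\theta$-copy of $b$ conditionally on $(b,s)$.

The vectors $\Pi g_i$ are independent of $(b,s,y)$, and $F$ is a function of $s$ and these vectors. Thus $y$ is a $\theta$-copy of $b$ conditionally on $(b,F)$. This remains true if we round $F$ to the grid and add the dither.

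Now couple this process to the finite sampler. The conditional probability of $b$ is $O(1/\nu)$-Lipschitz in $s$, so the labels agree except with negligible probability. Before dithering, the two vectors differ by at most $\mathrm{poly}(\lambda)2^{-4\lambda}$. After dithering, their laws are within $\mathrm{poly}(\lambda)2^{-3\lambda}$. ■

**Lemma 2** *The table is good with probability $1-o(1)$.*

**Proof:** Fix $K$ and $\kappa$. Over the choice of $\pi$, the entries are $d'$-wise independent. By the Laplace tail and a union bound, with probability $1-o(1)$ we have $|\ell(r)|\le\lambda$ for all $r$.

For true Gaussians and a unit vector $u$, the variable $\langle u,A_j\rangle$ is a polynomial of degree at most 4. Its $L^2$ norm is at most 2, because the tensors in $A_j$ are centered and uncorrelated, each with covariance at most $4I$. Hypercontractivity [22] says that $\|R\|_q\le(q-1)^2\|R\|_2$ for such polynomials $R$ and $q\ge2$. Take $q=\lambda$ and apply Markov's inequality. For the finite sampler this gives
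$$\Pr\big[|\langle u,A_j\rangle|>5\lambda^2\big]\le2^{1-\lambda}.$$

The probability that this event occurs for $d'$ different entries is at most $(N2^{1-\lambda})^{d'}$. Take a union bound over $j$ and over a $1/2$-net of the unit sphere, of size at most $5^{d'}$. With probability $1-o(1)$, every $S$ with $|S|\ge d'B$ and every choice of signs satisfy
$$\big\|\mathbb E_{r\in S}\,z_rA_j(r)\big\|\le2\Big(5\lambda^2+\frac{d'B}{|S|}\Big)\le11\lambda^2.$$
Applying $\Pi$ does not increase this norm.

If $|\ell|>2\nu$ then $b=\mathrm{sign}(\ell)$, so in all cases $b\ell\ge|\ell|-4\nu$. Suppose that $\mathbb E_S|\ell|\ge1/\lambda$. Then (3) and (4) give
$$\Gamma(\mathbb E_S\,bF_1)\ge\frac1\lambda-4\nu-11\rho\lambda^2-2B\nu\ge\frac1{2\lambda}.$$
Otherwise $\mathbb E_S\,\ell^2\le\lambda\,\mathbb E_S|\ell|\le1$, and then $\Gamma(\mathbb E_SF_2)\ge1-11\rho\lambda^2-2B\nu\ge1/2$. ■

**Lemma 3** *There is a polynomial-size circuit, independent of $\kappa$, with the following property. Given any grid tuple $A$ of norm at most $B2^\lambda$, shaped like $A_1$ or $A_2$ and satisfying $A[e]>\rho\|\Pi A\|$, it outputs a list containing $\kappa$.*

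**Proof:** The tuple has at most seven tensors, so $A[e]=(A-\Pi A)[e]\le3\|A-\Pi A\|$. Hence $A\ne0$, and by Pythagoras $\|A-\Pi A\|^2\ge\rho^2\|A\|^2/10$.

A *fibre* is a vector obtained from one of the tensors by fixing all indices but one. The projections onto $e$ in different slots commute, so their sum dominates the projection $A\mapsto A-\Pi A$. Summing over all fibres $R$, we get
$$\sum_R\langle R,e\rangle^2\ge\|A-\Pi A\|^2,\qquad\sum_R\|R\|^2\le4\|A\|^2.$$
Some nonzero fibre, possibly negated, therefore has $\langle R,w\rangle\ge\rho'\sqrt d\,\|R\|$, where $w=\mathrm{code}(\kappa)$ and $\rho'=\rho/7$. Write
$$\langle R,w\rangle=\int_0^\infty\sum_{i:|R_i|>t}\mathrm{sign}(R_i)\,w_i\;dt.$$

The integrand is at most $\|R\|^2/t^2$. So the range $t>t_0=2\|R\|/(\rho'\sqrt d)$ contributes at most $\rho'\sqrt d\,\|R\|/2$. It follows that for some $t\le t_0$ the integrand is at least $\rho'^2d/4\ge\rho^2d/200$.

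Form the word equal to $\mathrm{sign}(R_i)$ where $|R_i|>t$, and fill the other places either all with $1$ or all with $-1$. One of these two words has inner product at least $\rho^2d/200$ with $w$. The circuit list decodes the words arising from all fibres, both signs, the at most $d$ relevant thresholds, and both fillings. ■

The next lemma is a standard puncturing argument [24]. Authenticated states are treated similarly in [18].

**Lemma 4** *Suppose that $\mathsf{next}(v,\iota)>v$, as integers, whenever it is defined. Let $\mathsf{Inv}$ be a circuit that accepts $v_0$ and whose accepted set is closed under $\mathsf{next}$. If $\mathsf{out}$ and $\mathsf{out}'$ agree on that set, then*
$$\mathrm{Machine}(\mathsf{next},\mathsf{out})\approx\mathrm{Machine}(\mathsf{next},\mathsf{out}'),$$
*even for a distinguisher that knows all four circuits.*

**Proof:** For $0\le j\le2^p$, let $P_j$ be $P$ modified to reject every state $v<j$ that violates $\mathsf{Inv}$. If $j$ satisfies $\mathsf{Inv}$, then $P_j$ and $P_{j+1}$ are equivalent.

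Otherwise $j\ne v_0$, and every predecessor of $j$ is smaller than $j$ and violates $\mathsf{Inv}$. Thus $P_j$ never issues the value $\mathrm{PRF}_K(j)$. It is equivalent to a circuit holding only the key punctured at $j$ and the string $G(\mathrm{PRF}_K(j))$. Replace $\mathrm{PRF}_K(j)$ by a uniform seed, and then replace its image under $G$ by a uniform string. Except with probability $2^{-2p}$, this string is outside the range of $G$, and the circuit is equivalent to $P_{j+1}$.

The total advantage over all $j$ is $O(2^{-p})$. Finally, the versions of $P_{2^p}$ built from $\mathsf{out}$ and from $\mathsf{out}'$ are equivalent. ■

**Lemma 5** *Let $y_1,\dots,y_N$ be independent $\theta$-copies of $b(1),\dots,b(N)$. Then $(\tau,y_1,\dots,y_N)$ is indistinguishable from a tuple whose $N$ signs are uniform and independent of its first component.*

**Proof:** We use the following fact three times (compare [7]). If the rest of an experiment does not use one of the two Paillier secret keys, then we may replace the plaintexts that $E$ encrypts under the corresponding public key by any other efficiently computed ones.

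To see this, change one index $j\in[N]$ at a time, using a circuit that takes the new plaintexts for $r<j$ and the old ones otherwise. Puncture the key for the encryption coins at $j$ and hardwire the output there. Replace the coins at $j$ by uniform ones, apply semantic security, and undo the puncturing. There are only polynomially many indices.

We now make six changes to the experiment. The use of two keys follows [21].

*Step 1. Replace each $y_r$ by the sign $y(r)$ used to sample entry $r$.* We do this for one index $j$ at a time. In the circuit underlying $T$, puncture $K$ at $j$ and hardwire $(b(j),F(j))$. Replace $\mathrm{PRF}_K(j)$ by uniform bits. Apart from the $j$th sign, the experiment now depends on those bits only through $(b(j),F(j))$. Apply Lemma 1 and undo the puncturing. Throughout, the tag is computed efficiently from $T$ with fresh coins.

*Step 2. Let $E$ encrypt the shadow $\zeta(r)$ under $pk'$.* The key $sk'$ is unused, so the fact above applies.

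*Step 3. Replace $\mathsf{out}$ by a circuit $\mathsf{out}'$ that contains none of $sk$, $\kappa$ and $T$.* It contains $sk'$, $K$, $\pi$, $\nu$, $N$, $Q$, the value $U=\kappa^Q\bmod Q^2$, and the coins with which $T$ was obfuscated.

The circuit decrypts $C'$ to a vector $X'$. It applies Lemma 3 to the two blocks $A'_1,A'_2$ of $X'$ that correspond to $A_1,A_2$. If no listed element of $\mathbb Z_Q^*$ has $Q$th power $U$, it returns $\bot$. Otherwise it has found $\kappa$. It then recomputes $T$, a device used in [20], and returns $T$ exactly when $X=L_\kappa X'$ satisfies (2).

To justify the change, order the states by $t$ first. Let $\mathsf{Inv}$ require that the ciphertexts are valid, that $M\le t\le N$, and that the plaintexts $X,X'$ satisfy
$$X=L_\kappa X',\qquad\|X\|,\|X'\|\le BM,\qquad\big\|X_j-(A'_j[e],\Pi A'_j)\big\|\le B\nu M\quad(j=1,2).$$
This holds initially. It is preserved by $\mathsf{next}$, by (4) and the triangle inequality. If a state satisfies both $\mathsf{Inv}$ and (2), then for some $j$
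$$A'_j[e]-\rho\|\Pi A'_j\|\ \ge\ M^{1-1/a}-2B\nu M\ >\ 0,$$
because $1\le M\le N<(2B\nu)^{-a}$. So Lemma 3 finds $\kappa$, and both circuits return $T$. If a state satisfies $\mathsf{Inv}$ but not (2), both return $\bot$. Lemma 4 now applies.

*Step 4. Let $E$ encrypt zero under $pk$.* The key $sk$ is no longer used. After this step the experiment depends on $\kappa$ only through $U$.

*Step 5. Replace $U$ by a uniform element of $\mathbb Z_{Q^2}^*$.* This is the residuosity assumption. Except with probability $1/Q$, the new $U$ is not a $Q$th power, and $\mathsf{out}'$ always returns $\bot$. By the security of $\mathcal O$, we may replace it by the constant $\bot$.

*Step 6. Let $E$ encrypt zero under $pk'$.* The key $sk'$ is no longer used. The tag is now independent of $K$ and $\pi$, so the signs $y(r)$ are pseudorandom given the tag. ■

It remains to turn the learner into a distinguisher for Lemma 5.

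One $\theta$-copy of a label can be converted into $\lambda$ independent $\beta$-copies, as in [16]. Let $P_b$ be the joint law of $\lambda$ independent $\beta$-copies of $b$. Its likelihood ratio against $P_{-b}$ is at most $\big(\frac{1+\beta}{1-\beta}\big)^\lambda\le\exp(2\nu)=\frac{1+\theta}{1-\theta}$. Hence for each sign $y$,
$$\frac{(1+\theta)P_y-(1-\theta)P_{-y}}{2\theta}$$
is a probability distribution. Its average over a $\theta$-copy $y$ of $b$ is $P_b$. It is exchangeable, so it can be sampled efficiently with negligible error.

Given $(\tau,y_1,\dots,y_N)$, draw $m$ uniform indices from $[N]$. Except with probability at most $N/\lambda!$, none appears more than $\lambda$ times. Label the instances $(\tau,r)$ by the conversion above, and run the learner within its time bound to obtain $h$. Compute
$$Z=\sum_{r\text{ not drawn}}h(\tau,r)\,y_r,$$
and accept if $Z\ge(1-2\varepsilon)\theta N/2$.

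Suppose the $y_r$ are $\theta$-copies of the labels. Then the learner sees a correctly distributed sample for the uniform distribution on $\{\tau\}\times[N]$. By Lemma 2 it succeeds with probability at least $1-\delta-o(1)$. Given the table and a successful run, $Z$ has mean at least $\theta((1-2\varepsilon)N-m)$ and variance at most $N$.

If instead the $y_r$ are uniform, $Z$ has mean zero and variance at most $N$. By (3) and Chebyshev's inequality, the distinguisher has advantage at least $1-\delta-o(1)$. This contradicts Lemma 5. □

## 4 Optimality of the Lower Bound

We now show that the exponent in Theorem 1 is attained. The algorithm needs only an upper bound on the noise rate, which then plays the role of $\eta$.

**Theorem 2** *The class $\mathcal F$ is efficiently learnable, under every distribution and for every $\eta<1/2$, from $\frac{n\log(2/\delta)}{\varepsilon(1-2\eta)^a}$ examples.*

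**Proof:** We first find a condition under which the target's machine releases its table. Let $S\subseteq[N]$ have size
$$M\ge\max\{d'B,\ (12\lambda B/\theta)^a\},\tag{5}$$
and suppose we hold independent $\theta$-copies $z_r$ of its labels, for some $\theta\in(0,1]$. Run the machine on $S$ twice, once with the signs $z_r$ and once with all signs equal to 1.

Suppose the first inequality of (1) holds. In the first run, $\mathbb E\|X_1-\mathbb EX_1\|^2\le B^2M$. So with probability at least $3/4$,
$$\Gamma(X_1)\ge\frac{\theta M}{2\lambda}-4B\sqrt M\ge2M^{1-1/a}.$$
If the second inequality holds, the second run has $\Gamma(X_2)\ge M/(2\lambda)\ge2M^{1-1/a}$. In either case we obtain $T$, and with it the target, with probability at least $3/4$.

A sample may contain too few distinct points for (5). We then use its repetitions to improve the labels. For odd $q$, the majority of $q$ independent $t$-copies of 1 has a mean whose derivative in $t$ is
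$$q\binom{q-1}{(q-1)/2}\Big(\frac{1-t^2}4\Big)^{(q-1)/2}.$$
This is at least $\sqrt q/3$ when $t^2\le1/q$. Thus for $q\le\beta^{-2}$, the majority of $q$ noisy labels is a $\theta$-copy with $\theta\ge\beta\sqrt q/3$. Condition (5) is then met by
$$L_q=L(\beta\sqrt q)^{-a}\text{ points},\qquad\text{where }L=d'B+(36\lambda B)^a.$$
Let $q^*$ be the largest power of 3 not exceeding $\beta^{-2}$. Then $L_{q^*}\le3^aL$.

The algorithm builds a set $\mathcal H$ of candidates in rounds. A round draws $m_1=C_0\lambda L\beta^{-a}/\varepsilon$ examples, where $C_0$ is a large constant depending on $a$. For each tag $\tau$ that appears, it does the following.

1. For $q=1,3,9,\dots,q^*$, let $S_q$ be the set of $r\in[N]$ for which $(\tau,r)$ was drawn at least $q$ times. Here $N$ is read from $\tau$.
2. Make the two runs above on each $S_q$, taking $z_r$ to be the majority of the first $q$ labels of $(\tau,r)$. If a circuit is released, add the function it defines to $\mathcal H$.
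3. If $|S_{q^*}|\le3^aL$, add implicitly all functions that equal $-1$ outside $\{\tau\}\times S_{q^*}$.

Consider the target's own tag. The sets $S_q$ are independent of the noise. If $|S_q|\ge L_q$ for some $q$, the target enters $\mathcal H$ with probability at least $3/4$.

Otherwise $|S_{q^*}|\le3^aL$, and the number of draws in $\{\tau\}\times([N]\setminus S_{q^*})$ is at most
$$\sum_q3qL_q=3L\beta^{-a}\sum_qq^{1-a/2}=O(L\beta^{-a}),$$
which is less than $\varepsilon m_1/8$. There are $2^{O(\lambda L)}$ sets of the form $\{\tau\}\times([N]\setminus S)$ with $|S|\le3^aL$. By the Chernoff bound, with probability at least $3/4$, each such set of mass above $\varepsilon/4$ receives at least $\varepsilon m_1/8$ draws. On that event, step 3 adds a function with error at most $\varepsilon/4$.

Each round therefore succeeds with probability at least $1/2$. After $\lceil\log_2(2/\delta)\rceil$ rounds, with probability at least $1-\delta/2$, the set $\mathcal H$ contains some $h^*$ with error at most $\varepsilon/4$. Every candidate has a description of $\mathrm{poly}(\lambda)$ bits, so $\log|\mathcal H|\le\mathrm{poly}(\lambda)$.

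Finally, draw $m_2=O(\log(2|\mathcal H|/\delta)/(\varepsilon\beta^2))$ fresh examples and output the candidate with the fewest disagreements. Within a family from step 3 this is done by pointwise majority, as for symmetric functions in [2]. The whole computation takes polynomial time.

Suppose $h$ has error $\gamma>\varepsilon$. The difference between the disagreement indicators of $h$ and $h^*$ has mean at least $3\beta\gamma/4$ and second moment at most $5\gamma/4$. By Bernstein's inequality, $h$ does as well as $h^*$ with probability at most $\exp(-\Omega(m_2\beta^2\varepsilon))$. A union bound over $\mathcal H$ proves correctness.

The total sample is $\mathrm{poly}(\lambda)\log(2/\delta)/(\varepsilon\beta^a)$. This is within the stated bound when $k$ is large. □

### 4.1 The Combined Bound

**Theorem 3** *Under the assumptions of Section 2.1, every rational $a>2$ is the noise exponent of an efficiently learnable class of polynomial-size circuits. This holds both for distribution-free learning and for learning under the uniform distribution.*

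**Proof:** Theorem 2 shows that the exponent of $\mathcal F$ is at most $a$. Suppose that for constant $\varepsilon$ and $\delta$ an efficient learner uses $n^C\beta^{-b}$ examples, with $b<a$. Taking $\beta=n^{-c}$ with $c\ge1$ and $c(a-b)>C+1$ contradicts Theorem 1.

For the uniform distribution, move the tag from the instances into the labels. Pad tags so that their length is a power of two, and read an instance as $(o,i,r)$ with $o\in\{0,1\}$. Its label is the $i$th bit of $\tau$ if $o=0$, and $b(1+(r\bmod N))$ if $o=1$.

Majority votes recover $\tau$ from $\mathrm{poly}(\lambda)\log(2/\delta)/\beta^2$ examples. Examples with $o=1$ then become examples of the original target, uniform on $\{\tau\}\times[N]$, and Theorem 2 applies.

Conversely, each example from that distribution contains $\tau$, so it can be turned into one uniform example of the new target. A hypothesis with error $\varepsilon$ for the new target gives a randomized hypothesis with error at most $2\varepsilon$ for the original one. The proof of Theorem 1 uses only these distributions, so it applies for every constant $\varepsilon<1/4$. □

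An efficient statistical query algorithm yields a noise exponent of at most 2 [17, 3]. The classes of Theorem 3 therefore have no such algorithm, although they can be learned in time polynomial in $1/(1-2\eta)$.
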